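# THE COST OF REDUNDANT WIDTH IN BAYESIAN QUADRATIC NETWORKS AT EVERY WIDTH AND THE OPTIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many samples does a Bayesian quadratic network need before its risk follows the boundary law derived in fixed dimension? Anonymous (2026) proves that law for fixed input dimension $d$ and fixed width $m\ge d+1$, without a remainder bound. We prove it at every width above the teacher rank and at every temperature, with dimension, width and rank free to grow. It suffices that $n/(dm)\to\infty$ and that the positive teacher eigenvalues dominate the noise. No constant multiple of $dm$ samples suffices. For $m=o(d)$, the regularization curve has a closed form. A second theorem compares the risks with those of a Gaussian denoising problem at finite sample size, uniformly over all representable teachers. In fixed dimension its error is $O(n^{-2})$, against risks of order $n^{-1}$. We also prove the local-prior conjecture of the earlier paper.

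## 1 INTRODUCTION

A quadratic network with weights $W\in\mathbb R^{d\times m}$ predicts through the positive semidefinite (PSD) matrix $WW^\top$. When the teacher has rank $r<m$, the unused directions fit noise. Anonymous (2026, Theorem 3.1) computes the resulting Gibbs and posterior-mean risks from a tilted law on the inactive block. That proof keeps all dimensions fixed. It also needs a nonnegative determinant exponent, hence $m\ge d+1$, and a nearly isometric design on all symmetric matrices, hence at least $d(d+1)/2$ samples.

We remove these three restrictions. At matched temperature and zero added decay, our main theorem gives

$$\mathbb E R_{\rm mean}=\frac{\sigma^2}{2n}\{m(d-r)+r(d+1)\}+o\Big(\frac{dm}{n}\Big)\qquad\text{as }\frac{n}{dm}\to\infty, \tag{1}$$

provided the positive teacher eigenvalues are much larger than $\sqrt{(d+m)/n}$. The sample size only has to outgrow the number of weights, with no logarithmic factor. For narrow networks it can be far below $d^2$.

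**The law and its range.** Theorem 3.1 extends all three limits of the earlier theorem, at every temperature. It allows weight decay up to the spectral scale of the noise. For narrow networks, one choice of decay gives $3/2$ times the regular risk at any bounded ratio $m/r$ (Corollary 3.3). Proposition 5.1 shows that the sample-size condition cannot be weakened.

**Weak modes and other priors.** Theorem 4.1 bounds the finite-sample remainder without any condition on the teacher spectrum. It covers exact zeros, weak modes, strong modes and all intermediate scales. Corollary 4.2 proves Conjecture A.4 of Anonymous (2026).

**Relation to earlier work.** The boundary law and its Euler–Stein identity are due to Anonymous (2026). In fixed dimension, that paper also obtains (1) at all widths for compact priors, using singular learning theory (Watanabe, 2009). Wang & Yang (2026) use that theory for upper bounds on Gibbs risk.

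Exact high-dimensional results concern other learners. Maillard et al. (2024) and Xu et al. (2025) take $n\asymp d^2$ and draw the teacher from the prior, so no width is redundant. Erba et al. (2025) treat empirical risk minimization for $m\ge d$. Girardin et al. (2026) give replica-symmetric predictions for it at smaller widths. Agterberg & Vidal (2025) compare optimization estimators under Gaussian measurements with matrix denoising. Mismatched Bayesian denoising at finite rank is studied by Pourkamali & Macris (2021) and Niu et al. (2025). The narrow-block formula behind Corollary 3.3 is a form of the spherical-integral asymptotics of Guionnet & Maïda (2005) and Husson & Ko (2022). The new part of that corollary is its validity for the network.

Our proof uses Lindeberg replacement (Chatterjee, 2006), in the spirit of channel universality (Krzakala et al., 2016), and a standard leave-one-out argument. Two further ingredients make these tools work at $n\gg dm$. One is a volume-doubling inequality for $W\mapsto WW^\top$ that is uniform in the teacher. The other is the absence of first-order transitions in the inactive block, at every aspect ratio.

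## 2 MODEL AND RISKS

Write $H\cdot J=\operatorname{tr}(H^\top J)$ and $\|H\|^2=H\cdot H$. A standard Gaussian $G\in\mathrm{Sym}_d$ has identity covariance for this inner product. The data are

$$y_i=X_i\cdot A_*+\sigma g_i,\qquad X_i=(x_ix_i^\top-I_d)/\sqrt2,$$

with independent $x_i\sim\mathcal N(0,I_d)$ and $g_i\sim\mathcal N(0,1)$. Thus $\mathbb E(X_i\cdot H)^2=\|H\|^2$ for symmetric $H$. The teacher $A_*\succeq0$ is deterministic, with rank $r$ and smallest positive eigenvalue $a_{\min}$.

With likelihood coefficient $\beta$, Gaussian prior precision $\gamma\ge0$ and added decay $2u/\sqrt n\ge0$, the posterior is

$$\pi_n(dW)\propto\exp\Big\{-\beta\sum_{i\le n}(y_i-X_i\cdot WW^\top)^2-2\beta v\sqrt n\,\|W\|^2\Big\}dW,\qquad v=u+\frac{\gamma}{4\beta\sqrt n}. \tag{2}$$

Matched temperature means $\beta=1/(2\sigma^2)$. Lemma B.2 shows that (2) is almost surely proper at our sample sizes, even when $v=0$.

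Work in a basis where $A_*=\operatorname{diag}(A_+,0)$ with $A_+\succ0$. For symmetric $H$, let $H_\perp$ be its lower-right block and let $H_T$ consist of the other three blocks. With $A=WW^\top$, the risks are

$$R_G=\mathbb E_{\pi_n}\|A-A_*\|^2,\qquad R_{\rm mean}=\|\mathbb E_{\pi_n}A-A_*\|^2,\qquad R_\perp=\mathbb E_{\pi_n}\|A_\perp\|^2.$$

We keep the earlier notation

$$h=d-r,\quad l=m-r,\quad k=hl,\quad q=dr-\tfrac12r(r-1),\quad \alpha=\tfrac12(m-d-1).$$

We add $N=dm$, $\rho=\min(d,m)$ and $\omega=\sqrt{d+m}$. Note that $\rho\omega^2\le2N$ and $|\alpha|\rho\le N/2$.

## 3 THE BOUNDARY LAW AT EVERY WIDTH AND DIMENSION

Let $Z=\sigma G$ with $G$ standard Gaussian in $\mathrm{Sym}_h$. Given $Z$, let $\langle\cdot\rangle$ average $M=DD^\top$ over

$$p(D\mid Z)\propto\exp\{-\beta\|DD^\top-Z+vI_h\|^2\},\qquad D\in\mathbb R^{h\times l}.$$

Put $C_G(v)=\mathbb E\langle\|M\|^2\rangle$, $C_{\rm mean}(v)=\mathbb E\|\langle M\rangle\|^2$ and $\mathcal T(v)=\mathbb E\langle\operatorname{tr}M\rangle$.

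**Theorem 3.1 (boundary law for $n\gg dm$).** *Fix $\beta,\sigma,K>0$. Let $d,m,r,A_*,u,\gamma$ depend arbitrarily on $n$, subject to $0\le r<\min(d,m)$ and*

$$\frac n{dm}\to\infty,\qquad \frac{n\,a_{\min}^2}{d+m}\to\infty,\qquad v\le K\sqrt{d+m}. \tag{3}$$

*The second condition is void when $r=0$. Then*

$$n\mathbb ER_G=q\sigma^2+\frac q{2\beta}+rv^2+C_G(v)+o(dm), \tag{4}$$

$$n\mathbb ER_{\rm mean}=q\sigma^2+rv^2+C_{\rm mean}(v)+o(dm), \tag{5}$$

$$n\mathbb ER_\perp=C_G(v)+o(dm). \tag{6}$$

*If $\gamma=o(\sqrt{n(d+m)})$, then $u$ may replace $v$ on the right.*

For fixed dimensions the errors are $o(1)$. They are uniform over compact sets of $u$, because $u$ may vary with $n$. The earlier theorem is therefore a special case, as is its previously open analogue for $m\le d$.

**Corollary 3.2 (width cost).** *Under Theorem 3.1 at matched temperature,*

$$n\mathbb ER_{\rm mean}=\frac{\sigma^2}2\{m(d-r)+r(d+1)\}+rv^2-v\mathcal T(v)+o(dm).$$

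*In particular, (1) holds if $v=o(\sqrt{d+m})$.*

The leading term of (1) has order $dm/n$ whenever $m=O(d)$ or $r\le d/2$. In those cases the relative error tends to zero.

**Corollary 3.3 (regularization curve for narrow networks).** *Under Theorem 3.1 at matched temperature, if $m=o(d)$ then*

$$n\mathbb ER_{\rm mean}=\sigma^2dr+rv^2+(m-r)\big(\sigma\sqrt{d/2}-v\big)_+^2+o(dm). \tag{7}$$

**Reading the curve.** Suppose $r\ge1$ and $m/r$ is bounded. Without decay, redundancy multiplies the regular risk $\sigma^2dr/n$ by $(m+r)/(2r)$. The minimizer $v_*=(1-r/m)\sigma\sqrt{d/2}$ lowers this factor to $3/2-r/(2m)$. The choice $v=\sigma\sqrt{d/2}$ gives $3/2$ and does not use the rank.

**Mechanism and proof.** We first replace each observation by a weak Gaussian observation of the whole matrix. The two kinds agree to second order, and odd orders vanish by symmetry. Volume doubling keeps the posterior within distance $O(\sqrt{N/n})$ of the teacher. The expected log-partition function, or free energy, therefore changes by $O(N^2/n)=o(N)$ in total (Appendices A and B). The Gaussian problem then separates into a regular block and an inactive block (Appendix C).

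Risks are derivatives of the free energy, so closeness of free energies suffices only if the limit has no corner. For $m\ge d+1$ this follows from log-concavity. For narrow blocks we compute the limit. For $m\le d$ of order $d$, we compare the real spherical integral with the complex one, which is log-concave after multiplication by a Vandermonde factor (Appendix D). Appendix E completes the proof.

## 4 BEYOND SEPARATED SPECTRA AND GAUSSIAN PRIORS

For $\Theta\succeq0$ of rank at most $m$, observe $\Theta+\sigma G$ in $\mathrm{Sym}_d$ and use the posterior

$$p(W\mid G)\propto\exp\{-\beta\|WW^\top-\Theta-\sigma G+vI_d\|^2\}. \tag{8}$$

Let $F_G(\Theta,v)$, $F_{\rm mean}(\Theta,v)$ and $F_\perp(\Theta,v)$ be its three expected risks for the target $\Theta$.

**Theorem 4.1 (remainder uniform in the teacher).** *Fix $\beta,K>0$ and $\sigma\ge0$. There is $C=C(\beta,\sigma,K)$ such that, for all $d,m$, all $n\ge Cdm$, all $0\le v\le K\sqrt{d+m}$ and every $A_*\succeq0$ of rank at most $m$,*

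$$\big|n\mathbb ER_\bullet-F_\bullet(\sqrt nA_*,v)\big|\le\frac{C(dm)^3}{n},\qquad \bullet\in\{G,{\rm mean},\perp\}. \tag{9}$$

*If $m\ge d+1$ and $\sigma>0$, the Gibbs and mean errors are also at most $C\,dm\sqrt{dm/n}$.*

Thus one function of the rescaled spectrum describes the risk across rank loss. Anonymous (2026, Section 7) leaves open such a finite-sample link between weak and fixed modes.

**Corollary 4.2 (local priors).** *Fix $d,m$, a teacher of rank $r<\min(d,m)$, $\beta>0$ and $\sigma\ge0$. Replace the Gaussian prior by a continuous, compactly supported density that is not identically zero on $\{W:WW^\top=A_*\}$. Then (4)–(6) hold with $v=u$ and error $o(1)$, uniformly for $u$ in compact subsets of $[0,\infty)$.*

This contains Conjecture A.4 of Anonymous (2026). It needs neither smoothness nor small support.

## 5 NECESSITY OF THE SAMPLE-SIZE CONDITION

**Proposition 5.1 (lower bound for every estimator).** *Let $1\le r\le d$, $n\ge q$ and $\sigma>0$. Every estimator $\widehat A$ satisfies*

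$$\sup n\mathbb E\|\widehat A-A_*\|^2\ge\sigma^2q\,\frac n{n-q+1},$$

*where the supremum is over PSD teachers of rank $r$ with $a_{\min}\ge1$.*

This adapts a linear-regression bound of Mourtada (2022). To apply it, take $r=m-1$, $m\le d$, $m\to\infty$, $u=0$, $\gamma=1$ and $n=Ldm$ for a fixed integer $L\ge1$. The last two conditions in (3) hold. Since $C_{\rm mean}=O(k)=o(N)$, formula (5) would give $q\sigma^2+o(N)$. Since $q\ge(1/2-o(1))N$, the lower bound exceeds this by at least $(1/(4L)-o(1))\sigma^2N$. Hence no constant $L$ suffices.

The second condition in (3) cannot be replaced by a constant lower bound either. At $m=d+1$, Anonymous (2026, Corollary 5.2) shows that an eigenvalue $t/\sqrt n$ changes the coefficient for every finite $t>0$.

## 6 DISCUSSION AND LIMITATIONS

The boundary law holds once samples outgrow weights and the teacher's modes are resolved. In growing dimension, the error $o(dm)$ determines the cost of increasing the width by a constant factor. It does not resolve the cost of one neuron.

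Theorem 3.1 gives no rate. For arbitrary spectra and $m\le d$, the bound (9) is $o(dm)$ only when $n\gg(dm)^2$. We do not compute the risk at $n\asymp dm$, and we do not address the cost of sampling the posterior.

## A VOLUME DOUBLING FOR THE GRAM MAP

Throughout the appendices, $C$ may change from line to line. Except in Appendix E.3, it never depends on $n,d,m$ or the teacher.

For $\Theta\succeq0$ of rank at most $m$, let $\mu_\Theta$ be the image of Lebesgue measure under $W\mapsto B=WW^\top-\Theta$. Every $B$ in its support has rank at most $2\rho$.

**Block coordinates.** Fix $0\le e\le\rho$. Write the first $e$ rows of $W$ as $P^{1/2}O_1$, where $P\succ0$ and $O_1$ has orthonormal rows. Complete $O_1$ to an orthogonal matrix by rows $O_2$. Write the remaining rows of $W$ as $EO_1+DO_2$, and put $V=P^{1/2}E^\top$. Then

$$WW^\top=\begin{pmatrix}P&V\\V^\top&V^\top P^{-1}V+DD^\top\end{pmatrix}.$$

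By the Gram change of variables (Muirhead, 1982, Theorem 2.1.14), Lebesgue measure pushes forward to a constant multiple of

$$(\det P)^{(m-e-1)/2}\,dP\,dE\,dD=(\det P)^\alpha\,dP\,dV\,dD. \tag{10}$$

**Lemma A.1 (covering).** *Let $t\ge1$. Any set of matrices in $\mathrm{Sym}_d$ with rank at most $j$ and Frobenius norm at most $t\sqrt j$ is covered by $(2t)^{Cdj}$ operator-norm unit balls centered in the set.*

*Proof.* We use a dyadic decomposition, as in Hinrichs et al. (2017). A matrix with rank at most $e$ and operator norm at most $R$ equals $RU_1U_2^\top$ for two $d\times e$ contractions. Volumetric nets for $U_1$ and $U_2$ cover these matrices to accuracy $\varepsilon$ with $(1+4R/\varepsilon)^{2de}$ points.

Order eigenvalues by decreasing modulus. For $0\le i\le\log_2j$, the spectral part with indices in $[2^i,2^{i+1})$ has rank at most $2^i$ and operator norm at most $t\sqrt{j/2^i}$. Cover it to accuracy $2^i/(4j)$. The accuracies sum to at most $1/2$. The logarithm of the total count is at most

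$$\sum_i2d\,2^i\log\{1+16t(j/2^i)^{3/2}\}\le Cdj\log(2t).$$

Moving the centers into the set doubles the radius. □

**Lemma A.2 (doubling).** *For all such $\Theta$, all $x>0$ and all $t\ge1$,*

$$\mu_\Theta(\|B\|\le tx)\le(2t)^{CN}\mu_\Theta(\|B\|\le x).$$

*Consequently, with $\mathcal M=\mu_\Theta(\|B\|^2\le N)$ and $0<\kappa\le1$,*

$$\int e^{-\kappa\|B\|^2}d\mu_\Theta\le(2/\kappa)^{CN}\mathcal M. \tag{11}$$

*Proof.* Let $\mathcal V(\Theta,x)=\mu_\Theta(\|B\|_{\rm op}\le x)$. Write $\approx$ for equality up to a factor $C^{\pm N}$.

Take $\Theta=\operatorname{diag}(\Theta_1,D_0D_0^\top)$, where $\Theta_1$ contains the $e$ eigenvalues above $4$ and $\|D_0\|_{\rm op}\le2$. In the coordinates (10), consider the box on which $P-\Theta_1$, $V$ and $D-D_0$ all have operator norm at most $R$.

The box with $R=1/10$ lies in $\{\|B\|_{\rm op}\le1\}$. The set $\{\|B\|_{\rm op}\le2\}$ lies in the box with $R=5$. On that set $\Theta_1/2\preceq P\preceq2\Theta_1$, so $(\det P)^\alpha\approx(\det\Theta_1)^\alpha\approx\det(I+\Theta)^\alpha$. The boxes have dimension at most $N$. Hence

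$$\mathcal V(\Theta,2)\approx\mathcal V(\Theta,1)\approx c_e\det(I+\Theta)^\alpha,$$

where $c_e$ depends only on $e,d,m$.

By scaling, the first relation gives $\mathcal V(\Theta,2x)\approx\mathcal V(\Theta,x)$ for every $x$. If $\Pi$ is a rank-$e$ projector, then $\mathcal V(5\Pi,1)\le\mathcal V(0,6)$ and $\mathcal V(0,1)\le\mathcal V(5\Pi,6)$. Thus $c_e\approx\mathcal V(0,1)$, and

$$\mathcal V(\Theta,1)\approx\mathcal V(0,1)\det(I+\Theta)^\alpha. \tag{12}$$

For the Frobenius statement, rescale so that $x=\sqrt{2\rho}$. Then $\mu_\Theta(\|B\|\le x)\ge\mathcal V(\Theta,1)$. By Lemma A.1, the part of the support with $\|B\|\le tx$ is covered by $(2t)^{CN}$ operator-norm unit balls. Their centers have the form $\Theta'-\Theta$, with $\Theta'\succeq0$ of rank at most $m$ and $\|\Theta'-\Theta\|\le tx$.

Apply the Hoffman–Wielandt and Jensen inequalities to the ordered eigenvalues:

$$\Big|\log\frac{\det(I+\Theta')}{\det(I+\Theta)}\Big|\le\sum_{i\le\rho}\log(1+|\theta_i'-\theta_i|)\le\rho\log(1+\sqrt2t).$$

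By (12), each covering ball has measure at most $(2t)^{CN}\mathcal V(\Theta,1)$. This proves doubling. Summing over the shells $i\le\sqrt{\kappa/N}\,\|B\|<i+1$ gives (11). □

## B FROM REGRESSION TO DENOISING

Assume the hypotheses of Theorem 4.1 and put $\Theta=\sqrt nA_*$. Write $\xi=O_*(x)$ if, for each $j$, there is $C_j=C_j(\beta,\sigma,K)$ such that $\|\xi\|_{L^j}\le C_jx$ whenever $n\ge C_jN$. By Hölder's inequality, this notation respects products. Each final estimate uses finitely many orders $j$, and so holds for $n\ge CN$.

Diagonalizing $H$ shows that, for $\|H\|=1$ and $|t|\le1/4$,

$$\mathbb Ee^{tX\cdot H}\le e^{t^2},\qquad \mathbb Ee^{|X\cdot H|/4}\le3. \tag{13}$$

The inequality of Carbery & Wright (2001) for Gaussian quadratic polynomials gives $\mathbb P(|X\cdot H|\le\varepsilon)\le C\sqrt\varepsilon$.

### B.1 A lower isometry bound

The next argument follows the $\ell_1$ approach to rank-one measurements of Cai & Zhang (2015).

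**Lemma B.1.** *Let $\mathcal S$ be the set of unit-norm symmetric matrices of rank at most $2\rho$. For $n'\ge n/3$, put $|H|_1=n'^{-1}\sum_{i\le n'}|X_i\cdot H|$ and $\kappa_0=\inf_{\mathcal S}|H|_1$. Then $1/\kappa_0=O_*(1)$.*

*Proof.* By Lemma A.1, $\mathcal S$ has Frobenius $\delta$-nets of size $(2/\delta)^{CN}$. Let $L=\sup_{\mathcal S}|H|_1$. Splitting a difference into two spectral parts gives $|H-H'|_1\le2L\|H-H'\|$ on $\mathcal S$. So $L$ is at most twice the maximum over a $1/4$-net. By (13), for $0<\varepsilon<1$,

$$\mathbb P(L>1/\varepsilon)\le8^{CN}3^{n'}e^{-n'/(8\varepsilon)}\le(C\varepsilon)^{n'}.$$

Suppose $L\le1/\varepsilon$ and $\kappa_0\le\varepsilon$. Then some point of an $\varepsilon^2$-net has $|H|_1\le3\varepsilon$, so at least half of its terms are at most $6\varepsilon$. This has probability at most $(2/\varepsilon^2)^{CN}2^{n'}(C\varepsilon)^{n'/4}$.

For $n\ge CN$ we obtain $\mathbb P(\kappa_0\le\varepsilon)\le(C\varepsilon)^{n'/8}$. Integrating this tail proves the claim. □

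### B.2 Posterior moments

Let $G_i$ be independent standard Gaussians in $\mathrm{Sym}_d$. Define empirical and Gaussian terms by

$$H_i(B)=\frac s{\sqrt n}g_i\,X_i\cdot B-\frac an(X_i\cdot B)^2,\qquad H_i'(B)=\frac s{\sqrt n}G_i\cdot B-\frac an\|B\|^2.$$

A *hybrid* is a function

$$\mathcal H(B)=\sum_{i\le n+1}H_i^\#(t_iB)-2\beta v\operatorname{tr}B-\tau_1\|B_T\|^2-\tau_2\|B_\perp\|^2.$$

Here $H_i^\#\in\{H_i,H_i'\}$ and $t_i\in[0,1]$, and at most two $t_i$ differ from one. The parameter $\vartheta=(a,s,\tau_1,\tau_2)$ ranges over $[\beta/2,2\beta]\times[0,4\beta\sigma]\times[0,1]^2$.

Put $\mathcal Z=\int e^{\mathcal H}d\mu_\Theta$, and let $\langle\cdot\rangle$ denote the normalized average. At $\vartheta_0=(\beta,2\beta\sigma,0,0)$, a hybrid with $n$ empirical terms and $t_{n+1}=0$ gives the law of $\sqrt n(A-A_*)$ under (2). With $n$ Gaussian terms it gives the law of $WW^\top-\Theta$ under (8).

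**Lemma B.2.** *For every hybrid, $\log(\mathcal Z/\mathcal M)=O_*(N)$. Under the joint law $\mathbb E\langle\cdot\rangle$, we have $\|B\|=O_*(\sqrt N)$.*

*Proof.* Split $g_i=g_i'+g_i''$, where $g_i'=g_i\mathbf 1\{g_i^2\le n/d\}$. The large parts satisfy

$$\frac s{\sqrt n}g_i''t_iX_i\cdot B\le\frac a{2n}(t_iX_i\cdot B)^2+\frac{s^2}{2a}(g_i'')^2,\qquad \sum_i(g_i'')^2\le\frac dn\sum_ig_i^4=O_*(d).$$

Let $S$ be the sum of $t_ig_i'X_i/\sqrt n$ over empirical terms and $t_iG_i/\sqrt n$ over Gaussian terms. Take a $1/4$-net of the unit sphere with at most $9^d$ points. For each point $z$, apply (13) conditionally on $g$ to $\sqrt d\,z^\top Sz/4$. This gives

$$\mathbb E\big[e^{\sqrt d\|S\|_{\rm op}/8}\mid g\big]\le C^d\exp\Big(\frac d{16n}\sum_ig_i^2\Big).$$

Hence $\|S\|_{\rm op}=O_*(\sqrt d)$. On the support of $\mu_\Theta$,

$$|(sS-2\beta vI)\cdot B|\le\|sS-2\beta vI\|_{\rm op}\sqrt{2\rho}\,\|B\|=O_*(\sqrt N)\|B\|.$$

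At least $n/3$ terms of one kind have $t_i=1$. Gaussian terms are coercive directly, and empirical terms are coercive by Lemma B.1. So there is a random $\kappa\le1$ with $1/\kappa=O_*(1)$ such that $\mathcal H(B)\le-2\kappa\|B\|^2+O_*(N)$, uniformly on the support. By (11),

$$\int e^{\mathcal H+\kappa\|B\|^2}d\mu_\Theta\le\mathcal Me^{O_*(N)}.$$

For each fixed $B$ in the support with $\|B\|^2\le N$, we have $\mathcal H(B)=O_*(N)$. Jensen's inequality on this ball gives $\mathcal Z\ge\mathcal Me^{-O_*(N)}$. This proves the first claim.

The two bounds also give $\mathbb E\langle e^{\kappa\|B\|^2-\Gamma}\rangle\le1$ for some $\Gamma=O_*(N)$. Therefore $\kappa\|B\|^2=O_*(N)$, and the second claim follows. □

### B.3 Inserting and replacing one observation

Fix an index $i$ and let $t_i=t$ vary, with at most one other weight different from one. Write $\mathcal Z_t$ and $\langle\cdot\rangle_t$. Let $B^1,B^2,\dots$ be independent draws from $\langle\cdot\rangle_t$.

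**Lemma B.3.**

*(a) Let term $i$ be empirical, and let $|f(B^1,B^2,X_i)|\le(X_i\cdot B^1)^2+(X_i\cdot B^2)^2$. Then*

$$|\mathbb E\log(\mathcal Z_1/\mathcal Z_0)|\le CN/n,\qquad|\mathbb E\langle f\rangle_1-\mathbb E\langle f\rangle_0|\le CN^2/n.$$

*(b) Let $|f(B^1,B^2)|\le\|B^1\|^2+\|B^2\|^2$. Changing the kind of term $i$ changes $\mathbb E\log\mathcal Z_1$ by at most $CN^2/n^2$, and $\mathbb E\langle f\rangle_1$ by at most $CN^3/n^2$.*

*Proof.* Put $\chi_t(B)=H_i^\#(tB)$ and $\eta=\sqrt{N/n}$. Let $\zeta$ be $X_i\cdot B/\|B\|$ or $G_i\cdot B/\|B\|$, according to the kind of term.

We first show that $\zeta=O_*(1)$ under $\mathbb E\langle\cdot\rangle_t$. By Jensen's inequality, the density of $\langle\cdot\rangle_t$ with respect to $\langle\cdot\rangle_0$ is at most $\exp(\chi_t-\langle\chi_t\rangle_0)$. Under $\mathbb E\langle\cdot\rangle_0$, the matrix $B$ is independent of observation $i$. So $\langle\chi_t\rangle_0=O_*(1)$.

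- For an empirical term, $\chi_t\le s^2g_i^2/(4a)$. Put $\Lambda=s^2g_i^2/(4a)-\langle\chi_t\rangle_0$.
- For a Gaussian term, $\chi_t\le\zeta^2/4+s^2\|B\|^2/n$, and $\zeta$ is standard normal under $\mathbb E\langle\cdot\rangle_0$. Put $\Lambda=s^2\|B\|^2/n-\langle\chi_t\rangle_0$.

In both cases $\mathbb E\langle e^{|\zeta|/4-\Lambda}\rangle_t\le C$, using (13) in the first. By Lemma B.2, $\Lambda=O_*(1)$ under $\mathbb E\langle\cdot\rangle_t$. Thus $\zeta=O_*(1)$. With dots denoting $t$-derivatives, it follows that

$$\dot\chi_t=O_*(\eta),\qquad\ddot\chi_t=O_*(\eta^2),\qquad f=O_*(N).$$

Higher derivatives of $\chi_t$ vanish. For a function $F_t$ of $j$ draws,

$$\frac d{dt}\langle F_t\rangle_t=\Big\langle\dot F_t+F_t\Big(\sum_{j'\le j}\dot\chi_t(B^{j'})-j\,\dot\chi_t(B^{j+1})\Big)\Big\rangle_t,\qquad\frac d{dt}\log\mathcal Z_t=\langle\dot\chi_t\rangle_t.$$

For $1\le p\le4$, the $p$th derivative of $\log\mathcal Z_t$ is therefore a fixed linear combination of averages of products of $\dot\chi$ and $\ddot\chi$ with total order $p$. Its $L^1$ norm is at most $C\eta^p$. The $p$th derivative of $\langle f\rangle_t$ has the same form with an extra factor $f$, so its $L^1$ norm is at most $CN\eta^p$.

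Apply Taylor's formula with integral remainder for fixed data, and then average. Odd derivatives at zero are odd in $g_i$ or $G_i$, so they have mean zero. The second-order remainder gives (a).

For (b), the expected second derivative at zero involves observation $i$ only through

$$\mathbb E\,\dot\chi_0(B)\dot\chi_0(B')=s^2B\cdot B'/n,\qquad\mathbb E\,\ddot\chi_0(B)=-2a\|B\|^2/n.$$

These are the same for both kinds. Only the fourth-order remainders differ. □

### B.4 Proof of Theorem 4.1

Apply Lemma B.3(b) $n$ times at $\vartheta_0$, with $f=\|B^1\|^2$, $B^1\cdot B^2$ or $\|B^1_\perp\|^2$. This proves (9).

Let $\Phi_n(\vartheta)$ and $\Phi_{n+1}(\vartheta)$ be $\mathbb E\log\mathcal Z$ with $n$ and $n+1$ empirical terms. Let $\Phi^{\rm den}(\vartheta)$ be its value with $n$ Gaussian terms. All three are convex in $\vartheta$. By Lemma B.3,

$$|\Phi_n-\Phi^{\rm den}|+|\Phi_{n+1}-\Phi^{\rm den}|\le CN^2/n. \tag{14}$$

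Exchangeability and Gaussian integration by parts in $g_{n+1}$ give

$$-\partial_a\Phi_{n+1}=\tfrac{n+1}n\,\mathbb E\langle(X_{n+1}\cdot B)^2\rangle,\qquad\partial_s\Phi_{n+1}=\tfrac{n+1}n\,\tfrac s2\,\mathbb E\langle(X_{n+1}\cdot(B^1-B^2))^2\rangle.$$

Remove observation $n+1$ from the brackets by Lemma B.3(a), and then average over $X_{n+1}$. At $\vartheta_0$ we obtain

$$-\partial_a\Phi_{n+1}=n\mathbb ER_G+O(N^2/n),\qquad\partial_s\Phi_{n+1}=2\beta\sigma\,n\mathbb E(R_G-R_{\rm mean})+O(N^2/n). \tag{15}$$

For $\Phi^{\rm den}$, the corresponding derivatives are exactly $F_G$ and $2\beta\sigma(F_G-F_{\rm mean})$.

Now let $m\ge d+1$. Then $\mu_\Theta$ has the log-concave density $\det(\Theta+B)^\alpha\mathbf 1\{\Theta+B\succ0\}$, up to a constant. For a log-concave density multiplied by $e^{-a\|B\|^2}$, Brascamp & Lieb (1976) give

$$\operatorname{Var}f\le\langle\|\nabla f\|^2\rangle/(2a). \tag{16}$$

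Thus $\partial_a^2\Phi^{\rm den}=\mathbb E\operatorname{Var}\|B\|^2\le CN$ and $\partial_s^2\Phi^{\rm den}=\mathbb E\operatorname{Var}(G\cdot B)\le Cd^2\le CN$.

By convexity, each derivative in (15) lies between the left and right difference quotients with step $\delta$. By (14), it differs from the derivative of $\Phi^{\rm den}$ by at most $CN\delta+CN^2/(n\delta)$. Take $\delta=\sqrt{N/n}$. □

## C SEPARATING THE ACTIVE BLOCK

From now on $r<\min(d,m)$. For $b>0$ and $Y\in\mathrm{Sym}_h$, put

$$\psi(b,Y)=\log\int_{\mathbb R^{h\times l}}e^{-b\|M\|^2+Y\cdot M}dD,\qquad M=DD^\top.$$

Integrating the divergence of $D$ times the integrand gives Euler's identity

$$k=\langle4b\|M\|^2-2Y\cdot M\rangle. \tag{17}$$

Since $Y\cdot M\le\lambda_{\max}(Y)_+\sqrt{\min(h,l)}\,\|M\|$, Young's inequality yields

$$\langle\|M\|^2\rangle\le\frac k{2b}+\frac{\min(h,l)\,\lambda_{\max}(Y)_+^2}{4b^2}. \tag{18}$$

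For $Y\in\mathrm{Sym}_d$ and $a,b$ in a fixed compact subset of $(0,\infty)$, define

$$\phi_\Theta(a,b,Y)=\log\int e^{-a\|B_T\|^2-b\|B_\perp\|^2+Y\cdot B}d\mu_\Theta,$$

$$\phi_\infty(a,b,Y)=\frac q2\log\frac\pi a+\frac{\|Y_T\|^2}{4a}+\psi(b,Y_\perp).$$

These coincide when $r=0$. Otherwise write $\Theta=\operatorname{diag}(\Theta_+,0)$ and $\varepsilon^2=\omega/\lambda_{\min}(\Theta_+)$.

**Lemma C.1.** *There is a number $c_\Theta$, independent of $(a,b,Y)$, with the following property. If $\|Y\|_{\rm op}\le L\omega$ and $\varepsilon\le1/C_L$, then*

$$|\phi_\Theta-c_\Theta-\phi_\infty|\le C_L\,\varepsilon^{2/3}N.$$

*Proof.* Constants here may depend on $L$. Use (10) with $e=r$, and put $U=P-\Theta_+$. Then $\|B_T\|^2=\|U\|^2+2\|V\|^2$ and $B_\perp=EE^\top+DD^\top$. Choose $c_\Theta$ so that the measure is

$$e^{c_\Theta}(\det P/\det\Theta_+)^\alpha\,\mathbf 1\{P\succ0\}\,dB_T\,dD.$$

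*Lower bound.* Consider the product law of $(B_T,D)$ with normalizer $e^{\phi_\infty}$. The matrix $B_T$ is Gaussian with $\mathbb E\|B_T\|_{\rm op}^2\le C\omega^2$. By (18), $\mathbb E\|DD^\top\|^2\le CN$. So, with probability at least $1-C\varepsilon^{2/3}$,

$$\|B_T\|_{\rm op}\le\varepsilon^{-1/3}\omega,\qquad\|DD^\top\|\le\varepsilon^{-1/3}\sqrt N.$$

On this event $P\succeq\Theta_+/2$, and the determinant factor has logarithm $O(\varepsilon^{5/3}N)$. Also $EE^\top=V^\top P^{-1}V$ has rank at most $r$ and operator norm at most $2\varepsilon^{4/3}\omega$. Including it changes the exponent by at most $C\varepsilon N$. Restricting the integral to this event proves the lower bound.

*Upper bound.* Put $S=E^\top E$. Positivity gives $\|B_\perp\|^2\ge\|S\|^2+\|DD^\top\|^2$. After this bound, the $D$-integral factors out as $e^{\psi(b,Y_\perp)}$. For small $\varepsilon$,

$$\|V\|^2=P\cdot S,\qquad-b\|S\|^2\le2a\varepsilon\,U\cdot S+\frac{a^2\varepsilon^2}b\|U\|^2,\qquad Y_\perp\cdot EE^\top\le a\varepsilon\,\Theta_+\cdot S.$$

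The terms involving $V$ are therefore at most

$$-2a\widetilde P\cdot S+2Y_{12}\cdot V+C\varepsilon^2\|U\|^2,\qquad\widetilde P=(1-\varepsilon)P+\tfrac\varepsilon2\Theta_+.$$

Since $S=P^{-1/2}VV^\top P^{-1/2}$, this is quadratic in $V$. We have $\widetilde P\succeq(1-\varepsilon)P$ and $\|Y_{12}\|^2\le CN$. So the $V$-integral is at most

$$(\det P/\det\widetilde P)^{h/2}\,e^{C\varepsilon(N+\|U\|^2)}\int e^{-2a\|V\|^2+2Y_{12}\cdot V}dV.$$

Let $e_i>-1$ be the eigenvalues of $\Theta_+^{-1/2}U\Theta_+^{-1/2}$. Note that $\alpha+h/2=(m-r-1)/2\ge0$. The two determinant factors together have logarithm

$$\frac{m-r-1}2\sum_i\log(1+e_i)-\frac h2\sum_i\log\Big(1-\frac\varepsilon2+(1-\varepsilon)e_i\Big)\le\varepsilon N+\frac{\omega^2}\varepsilon\sum_i|e_i|.$$

Here we used that each argument in the second sum exceeds $\varepsilon/2$. Since $\sum|e_i|\le\sqrt r\,\|U\|\varepsilon^2/\omega$, the right side is at most $C\varepsilon(N+\|U\|^2)$.

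Finally, drop the constraint $P\succ0$. The $U$-integral is Gaussian with $a-C\varepsilon$ in place of $a$. This changes its logarithm by at most $C\varepsilon(r^2+\|Y_{11}\|^2)\le C\varepsilon N$. □

**Averaging over the noise.** We have $|Y\cdot B|\le\sqrt{2\rho}\,\|Y\|_{\rm op}\|B\|$. Bounding the integral above by (11), and below by restriction to $\|B\|^2\le N$, gives

$$|\phi_\Theta(a,b,Y)-\phi_\Theta(a,b,0)|\le C(N+\rho\|Y\|_{\rm op}^2).$$

Sending $\Theta_+\to\infty$ in Lemma C.1 gives the same bound for $\phi_\infty$. For small $\varepsilon$, it follows that $|\phi_\Theta-c_\Theta-\phi_\infty|/N\le C(1+\|Y\|_{\rm op}^2/\omega^2)$ for every $Y$.

For $Y=sG-2\beta vI$, this bound is uniformly integrable and $\|Y\|_{\rm op}/\omega$ is tight. Under (3) we have $\varepsilon\to0$. Lemma C.1 therefore gives, for each $\vartheta$,

$$\Phi^{\rm den}(\vartheta)=c_\Theta+\Phi^\infty(\vartheta)+o(N), \tag{19}$$

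where

$$\Phi^\infty(\vartheta)=\frac q2\log\frac\pi{a+\tau_1}+\frac{s^2q+4\beta^2v^2r}{4(a+\tau_1)}+\mathbb E\,\psi(a+\tau_2,\,sG_\perp-2\beta vI_h).$$

## D THE INACTIVE BLOCK HAS NO FIRST-ORDER TRANSITION

In this appendix $G$ is standard Gaussian in $\mathrm{Sym}_h$. For $b,s>0$ and $z\in\mathbb R$, define the convex function

$$\Psi_{h,l}(b,s,z)=\frac1k\,\mathbb E\big[\psi(b,\,sG-z\sqrt{h+l}\,I)-\psi(1,G)\big].$$

**Proposition D.1.** *Every sequence of pairs $(h,l)$ has a subsequence along which $\Psi_{h,l}$ converges locally uniformly to a differentiable function $\Psi$.*

*Proof.* By (18), the random function inside the expectation has gradient at most $Ck(1+\|G\|_{\rm op}^2/h)$ on compact parameter sets. This gives equicontinuity, and hence a subsequential limit $\Psi$. It also gives the uniform integrability used below.

Rescaling $D$ shows that $\Psi(b,s,z)=\Psi(b/s^2,1,z/s)-\frac12\log s$. It therefore suffices to prove differentiability in $(b,z)$ at $s=1$.

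If $(h,l)$ is constant along a subsequence, differentiate under the integral. Otherwise a further subsequence falls into one of the three cases below. In the last two, $h\to\infty$. There we may assume that, almost surely, the spectral measure of $G/\sqrt h$ converges to the semicircle law $\varsigma$ on $[-\sqrt2,\sqrt2]$ and the extreme eigenvalues converge to its edges (Anderson et al., 2010). We fix such a realization.

### D.1 Wide blocks: $l\ge h+1$

The law of $M$ is $e^{-b\|M\|^2}$ times a log-concave density. By (16),

$$\operatorname{Var}\|M\|^2\le2\langle\|M\|^2\rangle/b,\qquad\operatorname{Var}\operatorname{tr}M\le h/(2b).$$

Now use (18) and $h(h+l)\le2k$. The Hessian of $\Psi_{h,l}$ in $(b,z)$ is locally bounded, uniformly in $(h,l)$. So the limit is differentiable.

### D.2 Narrow blocks: $l/h\to0$

Let $y_1\ge\dots\ge y_h$ be the eigenvalues of $Y=sG-z\sqrt{h+l}\,I$, and put $Q=D^\top D$. Completing the square gives, for $\zeta>y_1$,

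$$\psi(b,Y)=\tfrac k2\log\pi+lJ_y(\zeta)+\log\mathbb E_\zeta e^{-b\|Q-\zeta I_l/(2b)\|^2},\qquad J_y(\zeta)=\frac{\zeta^2}{4b}-\frac12\sum_i\log(\zeta-y_i).$$

Under $\mathbb E_\zeta$, the rows of $D$ are independent $\mathcal N(0,\nu_iI_l)$ with $\nu_i=1/(2(\zeta-y_i))$.

The last term is nonpositive. At the minimizer of $J_y$ we have $\sum\nu_i=\zeta/(2b)$. There, Jensen's inequality bounds the last term below by $-b\,l(l+1)\sum\nu_i^2$. The minimizer satisfies $\zeta>0$ and $\zeta(\zeta-y_1)\le bh$, so $\zeta\le C\sqrt h$.

Put $\bar y=\sqrt2s-z$. Uniformly on compact subsets of $(\bar y,\infty)$,

$$h^{-1}J_y(\xi\sqrt h)+\tfrac14\log h\to j(\xi):=\frac{\xi^2}{4b}-\frac12\int\log(\xi+z-sy)\,\varsigma(dy).$$

The function $j$ is continuous on $[\bar y,\infty)$. Hence $\psi/k-\frac12\log\pi+\frac14\log h$ has limit superior at most $\min j$.

For the reverse inequality, fix a small $\delta>0$ and replace $y_i$ by $y_i^\delta=\min(y_i,(\bar y-\delta)\sqrt h)$. This lowers $\psi$. At least $c_\delta h$ of the new eigenvalues equal the largest one. At the new minimizer $\zeta$, therefore,

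$$\sum\nu_i^2\le\frac{(\sum\nu_i)^2}{c_\delta h}=O_\delta(1).$$

The Jensen loss is $O_\delta(l^2)=o(k)$.

For large $h$ we have $y_i^\delta\ge y_i-2\delta\sqrt h$. Thus $J_{y^\delta}(\zeta)\ge J_y(\zeta+2\delta\sqrt h)-C\delta h$, and the shifted argument lies in $[(\bar y+\delta)\sqrt h,\,C\sqrt h]$. Let $h\to\infty$ and then $\delta\to0$. Substituting $\xi=sx-z$ gives

$$\Psi(b,s,z)={\rm const}-\tfrac12\log s+\min_{x\ge\sqrt2}\Big\{\frac{(sx-z)^2}{4b}-\frac12\int\log(x-y)\,\varsigma(dy)\Big\}. \tag{20}$$

The objective is strictly convex and coercive in $x$. Its minimizer is unique, so $\Psi$ is differentiable by the envelope theorem.

### D.3 Proportional blocks: $l\le h$, with $l/h$ bounded below

We use the following case of Guionnet & Zeitouni (2002, Theorem 1.1), in the normalization of Belinschi et al. (2020, Theorem 2.1).

> Let $A_h,B_h\in\mathrm{Sym}_h$ have bounded operator norms. Suppose their spectral measures converge weakly, that of $B_h$ to a semicircle law. Then
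> $$\frac1{jh^2}\log\int e^{\frac{jh}2\operatorname{tr}(A_hUB_hU^*)}dU$$
> converges to the same limit for $j=1$ (Haar measure on the orthogonal group) and $j=2$ (Haar measure on the unitary group).

Take $s=1$ and $(b,z)$ in a compact set. Write the nonzero eigenvalues of $M$ as $\sqrt h\,x_1>\dots>\sqrt h\,x_l$. Put $\Delta(x)=\prod_{i<i'}(x_i-x_{i'})$, $z'=z\sqrt{1+l/h}$, and

$$I_j(x)=\int e^{j\sqrt h\operatorname{tr}(\operatorname{diag}(x,0)UGU^*)}dU.$$

The singular value decomposition gives

$$e^\psi=c_{h,l}\int e^{-h\sum(bx_i^2+z'x_i)}\,\Delta(x)\prod_ix_i^{(h-l-1)/2}\,I_1(x)\,dx. \tag{21}$$

By (18) and Markov's inequality, for a large constant $L\ge2$ at least half of this integral comes from the convex set

$$\Omega=\{x_1>\dots>x_l>0,\ |x|^2\le Lh\}.$$

*Passing to the unitary integral.* Uniformly on $\Omega$,

$$\log I_1(x)=\tfrac12\log I_2(x)+o(h^2). \tag{22}$$

Indeed, truncating the $x_i$ at a level $R$ changes each logarithm by at most $Ch\sum x_i\mathbf 1\{x_i>R\}\le CLh^2/R$. Any sequence of truncated vectors has a subsequence with convergent empirical measure. Along it, the quoted theorem applies with $B_h=2G/\sqrt h$. Now let $R\to\infty$.

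*Concavity.* For fixed $y_1>\dots>y_h$, the function $x\mapsto\det(e^{x_iy_{i'}})_{i,i'\le h}$ is positive and log-concave on $\{x_1>\dots>x_h\}$. To see this, put $y'_i=y_i-y_h$ and subtract consecutive rows. This gives the classical Gelfand–Tsetlin recursion

$$\det(e^{x_iy_{i'}})_{i,i'\le h}=e^{y_h\sum x_i}\prod_{i<h}y_i'\int_{x_{i+1}<x_i'<x_i}\det(e^{x_i'y'_{i'}})_{i,i'<h}\,dx'.$$

The interlacing constraint is convex in $(x,x')$. By Prékopa's theorem, marginals of log-concave functions are log-concave (see Brascamp & Lieb, 1976). The claim follows by induction on $h$.

Take $y$ to be the spectrum of $2\sqrt h\,G$. By the Harish-Chandra–Itzykson–Zuber formula, the determinant equals the Vandermonde of $x$ times the unitary integral, up to a positive factor independent of $x$. Set the last $h-l$ coordinates to $-\delta,-2\delta,\dots$, divide by their Vandermonde, and let $\delta\to0$. It follows that $\Delta(x)\prod x_i^{h-l}I_2(x)$ is log-concave on $\Omega$. Therefore

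$$\mathcal E_{b,z}(x)=\tfrac12\log\Delta(x)+\tfrac12\log\Big\{\Delta(x)\prod_ix_i^{h-l}I_2(x)\Big\}-h\sum_i(bx_i^2+z'x_i)$$

is $2bh$-strongly concave.

*Laplace principle.* By (22), the integrand in (21) is $e^{\mathcal E+o(h^2)}\prod x_i^{-1/2}$ on $\Omega$. We claim that

$$\psi=\log c_{h,l}+\sup_\Omega\mathcal E_{b,z}+o(h^2). \tag{23}$$

The upper bound follows from $\int_\Omega\prod x_i^{-1/2}dx\le(2(Lh)^{1/4})^l$.

For the lower bound, note that $\prod x_i^{-1/2}\ge(Lh)^{-l/4}$ and $\mathcal E\le Ch^2\log h$ on $\Omega$. Let $\Omega_0\subset\Omega$ be the box $|x_i-(l+1-i)/l|\le1/(4l)$. On it, $\mathcal E\ge-Ch^2\log h$. For any $x^*\in\Omega$, concavity gives $\mathcal E\ge\mathcal E(x^*)-Ch\log h$ on $(1-1/h)x^*+\Omega_0/h$. This set has volume $(2lh)^{-l}=e^{-o(h^2)}$, which proves (23).

*Second differences.* Write $p=(b,z)$. Let $\delta\in\mathbb R^2$ be small, and let $x^\pm\in\Omega$ have midpoint $\bar x$. The function $\mathcal E_{p+\delta}-\mathcal E_p=\mathcal E_p-\mathcal E_{p-\delta}$ is $C|\delta|h^{3/2}$-Lipschitz on $\Omega$. By strong concavity,

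$$\mathcal E_{p+\delta}(x^+)+\mathcal E_{p-\delta}(x^-)\le2\mathcal E_p(\bar x)-\tfrac{bh}2|x^+-x^-|^2+C|\delta|h^{3/2}|x^+-x^-|\le2\sup_\Omega\mathcal E_p+C|\delta|^2h^2.$$

Take suprema, apply (23), divide by $k\asymp h^2$, and average over $G$. At $s=1$ this gives

$$\Psi(p+\delta)+\Psi(p-\delta)-2\Psi(p)\le C|\delta|^2.$$

A convex function with this property is differentiable. □

## E PROOFS OF THE BOUNDARY LAW AND ITS COROLLARIES

We use the following fact repeatedly. If differentiable convex functions converge pointwise on an open convex set to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7).

### E.1 Proof of Theorem 3.1

It suffices to show that every subsequence has a further subsequence on which (4)–(6) hold. We may thus assume that $q/N$, $rv^2/N$ and $k/N$ converge.

If $k/N\to0$, then (18) and $v\ge0$ show that the last term of $\Phi^\infty$ has gradient $O(k)=o(N)$. Otherwise $h\asymp d$ and $l\asymp m$, so $z=2\beta v/\sqrt{h+l}$ is bounded. In that case, pass to a subsequence on which $z$ converges and Proposition D.1 applies.

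In both cases, $(\Phi^\infty-\Phi^\infty(\vartheta_0))/N$ converges to a differentiable convex function $\overline\Phi$ on an open neighborhood of $\vartheta_0$. Hence $\nabla\Phi^\infty(\vartheta_0)/N\to\nabla\overline\Phi(\vartheta_0)$.

Put $T=q\sigma^2+q/(2\beta)+rv^2$. Differentiation and Gaussian integration by parts give, at $\vartheta_0$,

$$-\partial_{\tau_1}\Phi^\infty=T,\qquad-\partial_{\tau_2}\Phi^\infty=C_G,\qquad-\partial_a\Phi^\infty=T+C_G,$$

$$\partial_s\Phi^\infty=2\beta\sigma\Big(\frac q{2\beta}+C_G-C_{\rm mean}\Big).$$

By (14), (19) and $N/n\to0$, both $\Phi_n/N$ and $\Phi_{n+1}/N$ converge to $\overline\Phi$ after subtraction of a constant. This holds near $\vartheta_0$ wherever $\tau_1,\tau_2\ge0$. So the $(a,s)$-gradient of $\Phi_{n+1}/N$ at $\vartheta_0$ converges to that of $\overline\Phi$. Comparing with (15) proves (4) and (5).

For (6), convexity bounds the right derivative of $\Phi_n$ in each $\tau_i$ by its right difference quotients. Let $n\to\infty$ and then let the step tend to zero. This gives

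$$n\mathbb E(R_G-R_\perp)\ge T-o(N),\qquad n\mathbb ER_\perp\ge C_G-o(N).$$

By (4), the left sides sum to $T+C_G+o(N)$. Both bounds are therefore equalities up to $o(N)$.

Finally, if $\gamma=o(\sqrt n\,\omega)$ then $v-u=o(\omega)$. Replacing $v$ by $u$ in $\Phi^\infty$ leaves $\overline\Phi$ unchanged. It therefore changes the right sides of (4)–(6) by $o(N)$. □

### E.2 Proofs of Corollaries 3.2 and 3.3

Averaging (17) gives $k/(4\beta)=C_G+v\mathcal T-\mathbb E\,Z\cdot\langle M\rangle$. Gaussian integration by parts gives $\mathbb E\,Z\cdot\langle M\rangle=2\beta\sigma^2(C_G-C_{\rm mean})$. At matched temperature we recover the identity of Anonymous (2026, Proposition A.2):

$$C_{\rm mean}(v)=k\sigma^2/2-v\mathcal T(v).$$

Also $2q+k=m(d-r)+r(d+1)$. By (18), $\mathcal T\le C\sqrt{\rho N}$, so $rv^2$ and $v\mathcal T$ are $o(N)$ when $v=o(\omega)$. This proves Corollary 3.2.

If $m=o(d)$, then $h\sim d$, $l/h\to0$ and $q=dr+o(N)$. Pass to a subsequence on which $v/(\sigma\sqrt{d/2})\to w$. The parameters in (20) are then $b=1/(2\sigma^2)$, $s=1/\sigma$ and $z=w/(\sqrt2\sigma)$.

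Since $\int(x-y)^{-1}\varsigma(dy)=x-\sqrt{x^2-2}$, the objective in (20) has derivative

$$\tfrac12\big(x+\sqrt{x^2-2}\big)-w/\sqrt2.$$

Its minimizer is $x_*=\sqrt2$ for $w\le1$, and $x_*=(w+1/w)/\sqrt2$ for $w\ge1$. Convergence of gradients gives

$$\frac{v\mathcal T(v)}k\to-\frac{w\sigma}{\sqrt2}\,\partial_z\Psi=\frac{w\sigma^2}{\sqrt2}\Big(x_*-\frac w{\sqrt2}\Big)=\frac{\sigma^2}2\{1-(1-w)_+^2\}.$$

Thus $C_{\rm mean}=k\sigma^2(1-w)_+^2/2+o(k)$, which proves (7). □

### E.3 Proof of Corollary 4.2

Dimensions are fixed here. First take the flat prior, so that $\gamma=0$ and $v=u$. For $\sigma>0$, apply Theorem 3.1.

For $\sigma=0$, the bound (9) reduces the claim to the denoising risks. These are continuous functions of $\nabla\phi_\Theta$ at $(\beta,\beta,-2\beta uI)$. By Lemma C.1 and convexity, this gradient converges to $\nabla\phi_\infty$, locally uniformly in $u$. That gives the three limits.

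Now average the given prior over $W\mapsto WO$ with $O\in\mathrm O(m)$. This leaves the posterior law of $A$ unchanged. The averaged prior is a bounded continuous function $\varrho(A)$, which we normalize by $\varrho(A_*)=1$.

Let $\langle\cdot\rangle$ denote the flat-prior posterior. By Lemma B.2, $B$ has bounded moments and $\varrho(A)\to1$ in every $L^j$, uniformly for bounded $u$. Let $f$ be $B$, $\|B\|^2$ or $\|B_\perp\|^2$. On the event $\langle\varrho\rangle\ge1/2$,

$$\Big\|\frac{\langle f\varrho\rangle}{\langle\varrho\rangle}-\langle f\rangle\Big\|\le2\langle\|f\|^2\rangle^{1/2}\langle(\varrho-1)^2\rangle^{1/2}.$$

The right side tends to zero in $L^2$.

On the complementary event, $\langle\|A-A_*\|^4\rangle$ exceeds a positive constant. By Lemma B.2, this event has probability $O(n^{-2})$. Compact support bounds the scaled risks of the given prior by $Cn$, and the flat-prior scaled risks are bounded in $L^2$. So this event contributes $o(1)$ to both. □

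## F PROOF OF PROPOSITION 5.1

Let $T=\left(\begin{smallmatrix}U&V\\V^\top&0\end{smallmatrix}\right)$ range over the $q$-dimensional ball $\|T\|\le R$. For $t\ge R+1$, put

$$A(T)=\begin{pmatrix}tI_r+U&V\\V^\top&V^\top(tI_r+U)^{-1}V\end{pmatrix}.$$

This teacher is PSD of rank $r$, with $a_{\min}\ge1$. An estimator of $A(T)$ gives an estimator of $T$ with no larger error.

Give $T$ a smooth prior supported in the ball, obtained by dilating a fixed one. Its Fisher information $J_R$ tends to zero as $R\to\infty$. Conditional on the design, the multivariate van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by $\operatorname{tr}(\bar I+J_R)^{-1}$. Here $\bar I$ is the prior average of the Fisher information.

As $t\to\infty$, the derivative of the lower-right block vanishes uniformly on the ball. So $\bar I\to\sigma^{-2}S$, where $S=\sum_{i\le n}\xi_i\xi_i^\top$ and $\xi_i=(X_i)_T\in\mathbb R^q$. The $\xi_i$ are isotropic with polynomial coordinates, so $S$ is almost surely invertible for $n\ge q$. Let $t\to\infty$ and then $R\to\infty$. By Fatou's lemma, the worst-case risk is at least $\sigma^2\mathbb E\operatorname{tr}S^{-1}$.

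We finish with the leverage argument of Mourtada (2022). Let $\ell=\xi_{n+1}^\top(S+\xi_{n+1}\xi_{n+1}^\top)^{-1}\xi_{n+1}$. Exchangeability gives $\mathbb E\ell=q/(n+1)$. By isotropy, the Sherman–Morrison formula and Jensen's inequality,

$$\mathbb E\operatorname{tr}S^{-1}=\mathbb E\,\xi_{n+1}^\top S^{-1}\xi_{n+1}=\mathbb E\frac\ell{1-\ell}\ge\frac q{n-q+1}.\qquad\square$$
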